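# Sparse optimization and restricted strong convexity: A sharp threshold for high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for sparse optimization commonly assume restricted strong convexity, meaning that the loss exceeds its tangents by at least $\frac{\gamma}{2}\|\Delta\|_2^2-\tau\|\Delta\|_1^2$. They require the sparsity $s$ to be at most a constant multiple of $\gamma/\tau$. We show that this requirement reflects a phase transition in oracle complexity at $s_*=\gamma/(8\tau)$, which is half the level up to which the sparse solution is guaranteed to be unique. For $s<s_*$, a one-pass stochastic method attains squared error $O\big(s\log d/((\gamma-8s\tau)^2T)\big)$ after $T$ steps in dimension $d$, without convexity or smoothness. This dependence on $\gamma-8s\tau$ is optimal. For non-integer $s_*$ and $s>s_*$, finding a sparse stationary point takes $d^{\lceil s-s_*\rceil+o(1)}$ exact first-order queries, so each nonzero entry beyond the threshold costs a factor of $d$. Convex losses have the same threshold, at which their complexity jumps from $O(\log d)$ to $d^{1+o(1)}$. The lower bounds are unconditional and apply to all randomized algorithms.

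## 1 Introduction

High-dimensional losses are rarely strongly convex. A least-squares objective with fewer samples than variables is flat in most directions, and correcting for noisy covariates can make it nonconvex. Much of the theory of sparse estimation therefore rests on *restricted strong convexity* (RSC), in which curvature $\gamma$ is offset by an $\ell_1$ tolerance $\tau$ [2, 17, 18, 19]. Agarwal, Negahban and Wainwright [3] brought this condition to stochastic optimization. For a convex Lipschitz loss with an $s$-sparse optimum, their RADAR algorithm has squared error of order
$$\frac{\gamma^2}{(\gamma-16s\tau)^4}\cdot\frac{s\log d}{T},$$
up to an iterated logarithm, provided that $\gamma>16s\tau$. They call $\gamma-16s\tau$ the effective RSC constant, and describe the factor 16 as a convenience. Later work gave other streaming methods [5, 22], as well as shorter burn-in periods and better noise dependence for smooth losses [8, 9].

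Does the problem itself have an effective RSC constant? The sparse optimum is unique as soon as $\gamma>4s\tau$. One might therefore hope that reweighting, nonconvex penalties or unlimited computation would keep the number of queries logarithmic in $d$ all the way to that point.

Our main contribution is to show that the effective constant exists and equals $\gamma-8s\tau$. When it is positive, it determines the minimax rate. When it is negative, the complexity is polynomial in $d$, even without noise. The table gives the number of exact queries needed for a small fixed accuracy, with $s_*=\gamma/(8\tau)$ not an integer. Logarithmic factors are omitted in the last two columns.

| Target | $s<s_*$ | $s_*<s<2s_*$ | $s\ge 2s_*$ |
|---|---|---|---|
| Sparse stationary point | $O(\log d)$ | $d^{\lceil s-s_*\rceil}$ | $d^{\lceil s-s_*\rceil}$ |
| Sparse minimizer of a convex loss | $O(\log d)$ | $d$ | at least $d+d^{\,s-O((s_*+1)\log(s+1))}$ |

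The number 8 has a familiar origin. Basis pursuit recovers $s$-sparse vectors when every nonzero kernel vector satisfies $\|\Delta\|_1^2>4s\|\Delta\|_2^2$, as observed by Kashin and Temlyakov [11]. It is thus no surprise that 16 can be lowered to 8 for convex losses. What is new is that the same threshold is attainable without convexity, that no black-box method can pass it, and that the cost of passing it can be computed.

Earlier lower bounds are of other kinds. The oracle bounds for sparse optima in [1] are logarithmic in $d$ and are driven by noise. Other results concern running time on explicit regression instances [4, 12, 15, 23], or restricted classes of penalties and thresholding rules [16, 24]. We know of no earlier query lower bound under RSC that is polynomial in $d$.

Our hard losses remove the curvature along one hidden direction, as do the negatively spiked designs of [4, 12]. Matching a hidden-set lower bound by partial enumeration goes back to Nemhauser and Wolsey [20] in submodular maximization. The difficulty here is to hide the flat direction while keeping RSC between *all* pairs of points.

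## 2 Problem set-up and algorithm description

Let $\Omega=\mathbb B_1(R)$ be the $\ell_1$-ball of radius $R$ in $\mathbb R^d$, with $d\ge3$ and $1\le s\le d/2$. The loss $\mathcal L:\mathbb R^d\to\mathbb R$ may be an expectation or an average over a finite sample. We assume that $\mathcal L+C\|\cdot\|_2^2$ is convex for some $C$, and set $\partial\mathcal L(\theta)=\partial(\mathcal L+C\|\cdot\|_2^2)(\theta)-2C\theta$.

A point $\theta^*\in\Omega$ is *$\eta$-stationary* if some $g^*\in\partial\mathcal L(\theta^*)$ satisfies
$$\langle g^*,\theta-\theta^*\rangle\ge-\eta\|\theta-\theta^*\|_1\qquad\text{for all }\theta\in\Omega .$$
It is *stationary* if $\eta=0$. Every local minimizer over $\Omega$ is stationary.

We write $1_S$ for the indicator vector of a set $S$, $\mathbf 1$ for the all-ones vector, and $\operatorname{tail}_s(\theta)=\min_{|H|=s}\|\theta_{H^c}\|_1$.

### 2.1 Algorithm description

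Like RADAR, our method restarts dual averaging [21] on shrinking balls, in the manner of [10]. The difference lies in the $\ell_1$ weight. Instead of following a schedule, we compute it from the current iterate:
$$\lambda(\theta)=\frac{\gamma}{s}\operatorname{tail}_s(\theta). \tag{1}$$
The tail has previously served as a penalty [6] and as a smoothing parameter in reweighted least squares [13]. Here it multiplies the subgradient of the $\ell_1$-norm.

**Algorithm 1.** Let $p=\frac{2\log d}{2\log d-1}$ and $y_1=0$. For each epoch $i=1,\dots,K$:

1. Set $\mu^1=0$.
2. For $t=1,\dots,T_i$, compute
$$\theta^t=\arg\min\Big\{\alpha_i\langle\mu^t,\theta\rangle+\frac{\|\theta-y_i\|_p^2}{2(p-1)}\;:\;\theta\in\Omega,\ \|\theta-y_i\|_p\le R_i\Big\},$$
obtain a stochastic subgradient $\hat g^t$ at $\theta^t$, and set $\mu^{t+1}=\mu^t+\hat g^t+\lambda(\theta^t)\operatorname{sign}(\theta^t)$.
3. Let $y_{i+1}$ be the average of $\theta^1,\dots,\theta^{T_i}$.

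Return $\hat\theta=y_{K+1}$.

Evaluating (1) takes $O(d)$ time, so an iteration has the same order of cost as in RADAR.

### 2.2 Conditions

Our conditions are those of [3]. For $\gamma,\tau>0$, write
$$\Gamma(\Delta)=\frac\gamma2\|\Delta\|_2^2-\tau\|\Delta\|_1^2,\qquad s_*=\frac{\gamma}{8\tau},\qquad \gamma_s=\gamma-8s\tau .$$

**Assumption 1 (Lipschitz loss).** Every subgradient at a point of $\Omega$ has $\ell_\infty$-norm at most $G$, where $G\ge3\gamma R$.

**Assumption 2 (RSC).** For all $\theta,\theta'\in\Omega$ and $g\in\partial\mathcal L(\theta)$,
$$\mathcal L(\theta')\ge\mathcal L(\theta)+\langle g,\theta'-\theta\rangle+\Gamma(\theta'-\theta).$$

**Assumption 3 (Sub-Gaussian oracle).** A query at $\theta\in\Omega$ returns $g(\theta)+z$, where $g(\theta)\in\partial\mathcal L(\theta)$ and, conditionally on the past, $\mathbb Ez=0$ and $\mathbb E\exp(\|z\|_\infty^2/\sigma^2)\le e$.

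RSC along a coordinate axis forces $G\ge(\gamma-2\tau)R$. The convention $G\ge3\gamma R$ therefore costs at most a constant factor when $s_*\ge1$.

If $\theta^*$ is $s$-sparse and stationary, then every $s$-sparse $\theta\in\Omega$ satisfies
$$\mathcal L(\theta)-\mathcal L(\theta^*)\ge\tfrac12(\gamma-4s\tau)\|\theta-\theta^*\|_2^2. \tag{2}$$
For $s<2s_*$, it follows that $\theta^*$ is the unique best $s$-sparse vector and the only $s$-sparse stationary point.

### 2.3 Some illustrative examples

**Example 1 (Regression on a finite sample).** Consider least squares on $n$ samples from a well-conditioned sub-Gaussian design, or its nonconvex correction for noisy covariates. With high probability, RSC holds with $\gamma\asymp1$ and $\tau\asymp(\log d)/n$, and the true parameter is $\eta$-stationary with $\eta$ of order $\sqrt{(\log d)/n}$ [17]. In this case $s_*\asymp n/\log d$.

**Example 2 (A flat direction).** Let $|S|=s$, let $u=(s/d)\mathbf 1$, and let $v=1_S-u$. Then $\|v\|_1^2=4s(1-s/d)\|v\|_2^2$. For $s>s_*$ and large $d$, we thus have $\Gamma(v)<0$. RSC then allows the loss to be flat between the sparse vector $1_S$ and the vector $u$, which carries no information about $S$. Our lower bounds start from this observation.

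## 3 Main results and their consequences

### 3.1 Optimal rates below the threshold

Given a budget $T$, a confidence parameter $\omega>0$ and tolerances $\eta,\xi\ge0$, set
$$M^2=G^2+\sigma^2,\qquad \zeta=\frac{\gamma\xi+s\eta}{\gamma_s},\qquad r^2=c_1\Big\{\frac{s^2M^2(\log d+\omega)}{\gamma_s^2T}+\zeta^2\Big\},$$
where $c_1$ is a large universal constant. Let $K$ be the least positive integer with $2^{K-1}r\ge R$, and take
$$R_i=2^{K-i}r,\qquad T_i=\lfloor2^{i-K-1}T\rfloor,\qquad\alpha_i=\frac{R_i}{M}\sqrt{\frac{\log d}{T_i}}. \tag{3}$$

**Theorem 1.** *Suppose that Assumptions 1–3 hold and $s<s_*$. Let $\theta^*$ be $\eta$-stationary with $\operatorname{tail}_s(\theta^*)\le\xi$. If $T\ge c_1(\log d+\omega)$, then Algorithm 1 with the settings (3) makes at most $T$ queries, and*
$$\|\hat\theta-\theta^*\|_2^2\le\frac{c_1s}{(\gamma-8s\tau)^2}\Big\{\frac{(G^2+\sigma^2)(\log d+\omega)}{T}+\eta^2+\frac{\gamma^2\xi^2}{s^2}\Big\}$$
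*with probability at least $1-4e^{-\omega}$.*

Compared with [3, Theorem 4], this doubles the admissible sparsity, reduces the fourth-order pole to second order, and removes both convexity and the iterated logarithm. The nonconvex theory of Loh and Wainwright [18] requires $\tau R$ to be at most a multiple of the regularization weight. No such relation is needed here, so in Example 1 a loose choice of $R$ affects only the number of iterations.

The remaining pole is unavoidable, even for convex losses.

**Theorem 2.** *There are universal constants $c,d_0>0$ with the following property. Let $s<s_*$, $\sigma>0$, $d\ge\max\{d_0,2s\gamma/\gamma_s\}$ and $\log d\le T\le\sqrt d/s^3$. For every randomized algorithm making $T$ queries, there are a convex loss with a unique minimizer $\theta^*$, which is $s$-sparse, and an oracle, satisfying Assumptions 1–3, such that*
$$\|\hat\theta-\theta^*\|_2^2\ge c\min\Big\{\frac{\sigma^2s\log d}{(\gamma-8s\tau)^2\,T},\ \frac{\gamma_s^2R^2}{\gamma^2s}\Big\}$$
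*with probability at least $1/2$.*

The first term is the smaller one once $T\ge s^2\sigma^2\gamma^2\log d/(\gamma_s^4R^2)$. In that range, for $\sigma\gtrsim G$ and $\eta=\xi=0$, Theorems 1 and 2 agree up to a universal constant.

### 3.2 Query complexity above the threshold

We now remove the noise. An *exact oracle* returns $\mathcal L(\theta)$ and one element of $\partial\mathcal L(\theta)$. Given that the loss has an $s$-sparse stationary point $\theta^*$, the task is to output
$$\text{an $s$-sparse }\hat\theta\in\Omega\ \text{ with }\ \mathcal L(\hat\theta)\le\mathcal L(\theta^*)+\epsilon. \tag{4}$$

Let $N_{\rm stat}$ be the least number of queries with which a randomized algorithm achieves (4) with probability at least $2/3$, for every loss satisfying Assumptions 1 and 2, every exact oracle and every such $\theta^*$. Define $N_{\rm glob}$ by also requiring that $\theta^*$ minimize $\mathcal L$ over $\Omega$, and $N_{\rm cvx}$ by requiring that $\mathcal L$ be convex. Then $N_{\rm cvx}\le N_{\rm glob}\le N_{\rm stat}$.

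For $s<2s_*$, task (4) is equivalent to estimating $\theta^*$. One direction is (2). The other holds because keeping the $s$ largest entries of an estimate at most doubles its error. In particular, Theorem 1 gives $N_{\rm stat}=O(\log d)$ for $s<s_*$.

In the next two theorems, $s,\gamma,\tau,G,R$ are fixed, $\epsilon>0$ is sufficiently small in terms of them, and $d$ is large. The constants $c,C>0$ do not depend on $d$.

**Theorem 3.** *Suppose that $s>s_*$.*

*(a) We have*
$$c\,d^{\lceil s-s_*\rceil}\le N_{\rm stat}\le C\,d^{\lfloor s-s_*\rfloor+1}\log d .$$
*The lower bound holds even if $\theta^*$ is a strict local minimizer.*

*(b) We have $N_{\rm glob}\ge c\,d^{\lceil s-\sqrt{ss_*}\rceil}$.*

The two exponents in (a) coincide unless $s_*$ is an integer. The upper bound comes from guessing the entries in excess of the threshold and running one epoch on the others, so this simple strategy is optimal. Since $s-\sqrt{ss_*}\ge(s-s_*)/2$, promising global optimality can at best halve the exponent.

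The lower bound in (a) is non-asymptotic. With $\nu=(\lfloor s_*\rfloor+1-s_*)/3$, the proof gives
$$N_{\rm stat}\ge\frac23\Big(\frac{\nu d}{3s^3}\Big)^{\lceil s-s_*\rceil}-1\qquad\text{for }\ \epsilon<\frac{\gamma\nu^2R^2}{2048\,s^2}. \tag{5}$$
For instance, if $s_*$ is an integer and $s=1.1s_*\le d^{1/4}$, then $d^{\Omega(s)}$ queries are necessary, although the sparse solution is unique.

### 3.3 Convex losses above the threshold

Convexity reduces the size of the jump but leaves its location unchanged.

**Theorem 4.** *Suppose that $s>s_*$.*

*(a) We have $N_{\rm cvx}\ge c\,d/\log d$, even if $\theta^*$ is the only minimizer.*

*(b) If $s<2s_*$, then $N_{\rm cvx}\le C\,d\log d$.*

*(c) For a universal constant $c_3$, we have $N_{\rm cvx}\ge c\,d^{\,s-c_3(s_*+1)\log(s+1)}$.*

Throughout the window $s_*<s<2s_*$, the number of queries is within logarithmic factors of what cutting-plane methods need for a general convex problem. Part (c) shows that far above the threshold, even convex losses require nearly exhaustive search.

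## 4 Proofs of main results

The upper bounds rest on a deterministic inequality for the weight (1), and the lower bounds on a common scheme for hiding the support. We state these tools as they are needed and prove them in the appendices.

### 4.1 Set-up and a general inequality

**Lemma 1.** *Let $\theta,\theta^*\in\mathbb R^d$ and $\Delta=\theta-\theta^*$. If $\operatorname{tail}_s(\theta^*)\le\xi$, then*
$$s\|\Delta\|_2^2+\operatorname{tail}_s(\theta)\,\langle\operatorname{sign}(\theta),\Delta\rangle\ge\tfrac14\|\Delta\|_1^2-3\xi\|\Delta\|_1-2\xi^2 .$$

The usual argument uses convexity to place $\Delta$ in a cone on which $\|\Delta\|_1^2\le4s\|\Delta\|_2^2$. Lemma 1 yields the same constant at every point, which is why convexity can be dropped.

Let $s<s_*$ and let $\theta^*$ be as in Theorem 1. For $\theta\in\Omega$ and $g\in\partial\mathcal L(\theta)$, put
$$h=g+\lambda(\theta)\operatorname{sign}(\theta),\qquad D=\frac{s}{\gamma_s}\langle h,\Delta\rangle .$$
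Adding the RSC inequalities at $\theta$ and $\theta^*$ gives
$$\langle g,\Delta\rangle\ge\gamma\|\Delta\|_2^2-2\tau\|\Delta\|_1^2-\eta\|\Delta\|_1. \tag{6}$$
Since $\frac{\gamma}{4s}-2\tau=\frac{\gamma_s}{4s}$ and $\gamma\xi^2\le\gamma_s\zeta^2$, Lemma 1 implies
$$D\ge\tfrac14\|\Delta\|_1^2-3\zeta\|\Delta\|_1-2\zeta^2\ge\tfrac18\|\Delta\|_1^2-20\zeta^2 .$$
Next, combine (6) with $\operatorname{tail}_s(\theta)\le\|\Delta\|_1+\xi$ and $2s\tau\le\gamma/4$ to obtain
$$s\|\Delta\|_2^2\le\frac{\gamma_s}{\gamma}D+\tfrac54\|\Delta\|_1^2+\zeta\|\Delta\|_1\le(D+20\zeta^2)+\tfrac32\|\Delta\|_1^2+\zeta^2 ,$$
where the last step uses $D+20\zeta^2\ge0$. Together, the two bounds give
$$\max\{\|\Delta\|_1^2,\ s\|\Delta\|_2^2\}\le\frac{13s}{\gamma_s}\langle h,\Delta\rangle+261\zeta^2. \tag{7}$$

### 4.2 Convergence within a single epoch

Write $h^t=g(\theta^t)+\lambda(\theta^t)\operatorname{sign}(\theta^t)$, and note that $\|h^t\|_\infty\le2G$.

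**Proposition 1.** *Condition on the start of epoch $i$. Let $u\in\Omega$ satisfy $\|u-y_i\|_1\le R_i$, and let $0<\omega'\le T_i$. For a universal constant $c_2$, with probability at least $1-2e^{-\omega'}$,*
$$\frac1{T_i}\sum_{t=1}^{T_i}\langle h^t,\theta^t-u\rangle\le c_2R_iM\sqrt{\frac{\log d+\omega'}{T_i}} .$$
*For an exact oracle the bound holds surely. It remains valid with any closed convex set containing $y_i$ in place of $\Omega$, and any predictable directions with $\|h^t\|_\infty\le2G$.*

### 4.3 Proof of Theorem 1

Clearly $\sum_iT_i\le T$. Fix an epoch $i$, and put $j=K-i$ and $\omega_i=\omega+j$. We claim that
$$T\ge c_14^j(\log d+\omega)\max\Big\{1,\frac{s^2M^2}{\gamma_s^2R_i^2}\Big\}.$$
For the second entry of the maximum, this follows from the definition of $r$. If $K\ge2$, that entry is the larger one, because $R_i\le2R\le sM/\gamma_s$. If $K=1$, the first entry is covered by the hypothesis on $T$.

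Consequently $T_i\ge2^{-j-2}T$. Since $2^j(\log d+\omega)\ge\log d+\omega_i$, we get
$$T_i\ge\frac{c_1}{4}(\log d+\omega_i)\max\Big\{1,\frac{s^2M^2}{\gamma_s^2R_i^2}\Big\}.$$

Suppose that $\|y_i-\theta^*\|_1\le R_i$, which is true for $i=1$. Average (7) over the epoch, and apply Jensen's inequality and Proposition 1. With probability at least $1-2e^{-\omega_i}$,
$$\max\{\|y_{i+1}-\theta^*\|_1^2,\ s\|y_{i+1}-\theta^*\|_2^2\}\le\Big(\frac{26c_2}{\sqrt{c_1}}+\frac{261}{c_1}\Big)R_i^2\le\frac{R_i^2}{4},$$
provided that $c_1$ is large enough. This carries the induction to the next epoch.

The total failure probability is at most $2\sum_{j\ge0}e^{-\omega-j}\le4e^{-\omega}$. The last epoch gives $\|\hat\theta-\theta^*\|_2^2\le r^2/(4s)$, which implies the stated bound. ∎

### 4.4 Hidden families

Call $f:\mathbb R^d\to\mathbb R$ *$\Gamma$-convex* if $t\mapsto f(x+t\Delta)-t^2\Gamma(\Delta)$ is convex for all $x$ and $\Delta$. For such an $f$, the function $f+\tau d\|\cdot\|_2^2$ is convex, and the tangent inequality at $t=0$ gives RSC on all of $\mathbb R^d$.

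The property is local, and it is preserved by finite maxima and by the rescaling $a^2f(\cdot/a)$. It holds whenever $f-Q$ is convex for a quadratic form $Q\ge\Gamma$. We use the following forms.

**Lemma 2.** *Let $\nu>0$, and let $w=1_A-b\mathbf 1$ for a set $A$ and a number $b\in[0,1]$. Then*
$$Q_w(x):=\frac\gamma2\Big\{\|x\|_2^2+\frac{\langle\mathbf 1,x\rangle^2}{\nu}-\frac{\langle w,x\rangle^2}{s_*+\nu}\Big\}\ge\Gamma(x).$$

**Definition 1.** Let $\mathcal S$ be a collection of $s$-element sets, and let $B\ge\gamma s$. Let $\{f_S\}_{S\in\mathcal S}$ be $\Gamma$-convex functions with a common value at $0$, whose subgradients on $\mathbb B_1(3s)$ have $\ell_\infty$-norm at most $B$. They form a *$(B,\pi)$-hidden family* if each $x\in\mathbb B_1(3s)$ has an exceptional collection $\mathcal S(x)$ of at most $\pi|\mathcal S|$ sets such that:

1. the functions $f_S$ with $S\notin\mathcal S(x)$ have a common value and a common subgradient at $x$;
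2. if $x$ is $s$-sparse and $S\notin\mathcal S(x)$, then $f_S(x)\ge f_S(1_S)+\gamma/8$.

For $x\notin\mathbb B_1(3s)$, we set $\mathcal S(x)=\emptyset$.

**Lemma 3.** *Given a $(B,\pi)$-hidden family and $0<a\le\gamma R/(2B)$, there are losses $\mathcal L_S$ and exact oracles with the following properties.*

*(a) Each $\mathcal L_S$ satisfies Assumptions 1 and 2 with $G=3\gamma R$, and equals $a^2f_S(\cdot/a)$ near $a1_S\in\Omega$. It is convex if $f_S$ is. If $1_S$ is a global minimizer of $f_S$, or the only one, then the same is true of $a1_S$ for $\mathcal L_S$.*

*(b) The oracle's answer at $ax$ is the same for all $S\notin\mathcal S(x)$.*

*(c) If $\epsilon<\gamma a^2/8$, then achieving (4) for $\theta^*=a1_S$, with probability at least $2/3$ for every $S$, requires at least $\frac{2}{3\pi}-1$ queries.*

The most delicate construction is the convex one.

**Proposition 2.** *Let $s>s_*$, $\nu=(s-s_*)/2$ and $m=\lceil\log_2(3sd)\rceil$, and suppose that $d\ge\max\{m,s^2/\nu\}$. There is a hidden family of convex functions, indexed by all $s$-element sets, with*
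$$B=8\gamma s+4\gamma s/\nu,\qquad\pi=ms/d .$$
*The only minimizer of $f_S$ is $1_S$, and $\mathcal S(x)$ consists of the sets that meet a certain $m$-element set $A(x)$.*

### 4.5 Proof of Theorem 2

We split the curvature into a part that can be hidden completely and a remainder of order $\gamma_s$. Let
$$a=\min\Big\{\frac{\sigma}{16\gamma_s}\sqrt{\frac{\log d}{T}},\ \frac{\gamma_sR}{32\gamma s}\Big\}.$$

Suppose first that $\gamma_s\le\gamma/4$, and put $\gamma_0=\gamma-2\gamma_s=8s\tau-\gamma_s$. For the pair $(\gamma_0,\tau)$, the sparsity $s$ is above the threshold, with $\nu=\gamma_s/(16\tau)\ge s\gamma_s/(2\gamma)$. Proposition 2 applies and gives $B\le16\gamma_0s\gamma/\gamma_s$, so that $a\le\gamma_0R/(2B)$. Let $\mathcal L_S^0$ be the losses supplied by Lemma 3. If instead $\gamma_s>\gamma/4$, put $\gamma_0=0$ and $\mathcal L_S^0=0$.

In both cases $\kappa:=\gamma-\gamma_0$ lies in $(0,4\gamma_s]$. The convex loss
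$$\mathcal L_S(\theta)=\mathcal L_S^0(\theta)+\frac\kappa2\|\theta-a1_S\|_2^2$$
satisfies RSC with $(\gamma,\tau)$ and has the unique minimizer $a1_S$. Its subgradients on $\Omega$ are bounded by $3\gamma_0R+2\kappa R\le G$.

The oracle returns $g_S^0(\theta)+\kappa\theta-\frac\sigma2Z$. Here $g_S^0$ is the subgradient selected for $\mathcal L_S^0$, and $Z$ is a fresh vector of independent signs with mean $\delta1_S$, where $\delta=2\kappa a/\sigma$. We have $\delta\le\frac12\sqrt{(\log d)/T}\le\frac12$. The noise is centered and bounded by $\sigma$, so Assumption 3 holds.

Draw $S$ uniformly. Consider the *reference run*, in which $g_S^0$ is replaced by the common answer of Lemma 3(b). This run depends on $S$ only through the sign vectors. Let $U$ be the union of the sets $A(\theta^t/a)$ that arise in it and the set $H$ of the $s$ largest entries, in absolute value, of its output. Then $|U|\le mT+s$.

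If $S\cap U=\emptyset$, the true run equals the reference run. Pair each $j\in S$ with a distinct $j'\in H$. Then
$$\hat\theta_{j'}^2+(\hat\theta_j-a)^2\ge\hat\theta_j^2+(\hat\theta_j-a)^2\ge a^2/2,$$
and so $\|\hat\theta-a1_S\|_2^2\ge sa^2/2$.

It remains to bound the probability that $S$ meets $U$. Write $S=S'\cup\{j\}$, with $j$ a uniform element of $S$. Let $\mathbb Q$ be the law obtained by making the signs in coordinate $j$ unbiased. Under $\mathbb Q$, the index $j$ is independent of $U$ given $S'$, so $\mathbb Q(j\in U)\le2(mT+s)/d$. Moreover,
$$\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2=(1+\delta^2)^T\le d^{1/4}.$$
The Cauchy–Schwarz inequality and the bound $s^3T\le\sqrt d$ now give
$$\mathbb P(S\cap U\ne\emptyset)\le s\,\mathbb P(j\in U)\le\sqrt{2(m+1)d^{-1/4}}\le\tfrac12$$
for $d\ge d_0$. Hence some $S$ has squared error at least $sa^2/2$ with probability at least $1/2$. ∎

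### 4.6 Proof of Theorem 3

#### 4.6.1 Lower bounds

Let $k\in\{1,\dots,s\}$ and $\nu\in(0,1/3]$. Let $\phi$ be a nondecreasing function that vanishes on $(-\infty,k-1+\nu]$ and whose derivative is $1/(s_*+\nu)$-Lipschitz. For every $s$-element set $S$, define
$$V(x)=\frac\gamma2\|x\|_2^2+\frac{\gamma}{2\nu}(\langle\mathbf 1,x\rangle-s)^2,\qquad m_S(x)=\sum_{j\in S}\min\{x_j,1\},$$
$$f_S(x)=V(x)-\gamma\,\phi(m_S(x)).$$
We check that this is a hidden family whenever $\phi(s)\ge1/2$.

*Regularity.* Since $\phi$ is nondecreasing, $f_S$ is the maximum over $A\subseteq S$ of
$$V(x)-\gamma\,\phi(\langle1_A,x\rangle+s-|A|).$$
Subtracting $Q_{1_A}$ from this function leaves a convex function, so $f_S$ is $\Gamma$-convex by Lemma 2. We have $f_S(0)=V(0)$, and $0\le\phi'\le s/\nu$ on $(-\infty,s]$. Subgradients on $\mathbb B_1(3s)$ are therefore bounded by $3\gamma s+4\gamma s/\nu+\gamma s/\nu$, and we may take $B=8\gamma s/\nu$.

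*Exceptional sets.* For $x\in\mathbb B_1(3s)$, the set $U(x)=\{j:x_j\ge\nu/s\}$ has at most $3s^2/\nu$ elements. Let $\mathcal S(x)=\{S:|S\cap U(x)|\ge k\}$. The fraction of such sets is at most
$$\binom sk\Big(\frac{|U(x)|}{d}\Big)^k\le\Big(\frac{3s^3}{\nu d}\Big)^k=:\pi .$$
For every other $S$ we have $m_S(x)<k-1+\nu$, so $f_S=V$ in a neighborhood of $x$.

*Sparse points.* If $x$ is $s$-sparse and $b=\langle\mathbf 1,x\rangle$, then $\|x\|_2^2\ge b^2/s\ge s+2(b-s)$. Minimizing over $b$ gives $V(x)\ge\gamma(s-\nu)/2$. On the other hand, $f_S(1_S)=\gamma s/2-\gamma\phi(s)$. The gap is thus at least $\gamma/3$.

*Part (a).* Take $k=\lceil s-s_*\rceil$ and $\nu=(\lfloor s_*\rfloor+1-s_*)/3$. The interval $[k-1+\nu,\,s-\nu]$ then has length $s_*+\nu$. Let $\phi'$ rise linearly from 0 to 1 on this interval and remain equal to 1 afterwards. Then $\phi(s)=(\lfloor s_*\rfloor+1)/2\ge1/2$. Near $1_S$, up to an additive constant,
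$$f_S(x)=\frac\gamma2\|x-1_S\|_2^2+\frac\gamma{2\nu}(\langle\mathbf 1,x\rangle-s)^2+\gamma\sum_{j\in S}(x_j-1)_+ ,$$
so $1_S$ is a strict local minimizer. Lemma 3 with $a=\gamma R/(2B)$ gives (5).

*Part (b).* Take $k=\lceil s-\sqrt{ss_*}\rceil$. Choose $\nu$ so small that $\ell=\sqrt{s(s_*+\nu)}$ satisfies $s-\ell\ge k-1+\nu$, and let
$$\phi(t)=\frac{s}{2\ell^2}(t-s+\ell)_+^2 .$$
Then $\phi(s)=s/2$ and $f_S(1_S)=0$. For $t\le s$ we have $(t-s+\ell)_+\le\ell t_+/s$. Hence
$$\phi(m_S(x))\le\frac{m_S(x)_+^2}{2s}\le\frac12\|x\|_2^2 ,$$
so $f_S\ge0$ and $1_S$ is a global minimizer. Lemma 3 completes the proof.

#### 4.6.2 Upper bound

Let $s_0$ be the largest integer strictly below $s_*$, and put $k=s-s_0=\lfloor s-s_*\rfloor+1$. Fix a small $\rho>0$. Enumerate all sets $J$ of size $k$ and all $w\in(\rho/k)\mathbb Z^J$ with $\|w\|_1\le R$. There are $O(d^k)$ pairs $(J,w)$.

For each pair, run one epoch of length $n$ on the slice $\{\theta\in\Omega:\theta_J=w\}$, with center $(w,0)$, radius $R$ and weight $(\gamma/s_0)\operatorname{tail}_{s_0}(\theta_{J^c})$. Keep only the $s_0$ largest entries of the result outside $J$. If $s_0=0$, simply take $(w,0)$. Query all these candidates and return the one with the least loss.

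Some $J$ leaves at most $s_0$ nonzero entries of $\theta^*$ outside it. Let $\tilde\theta$ be obtained by rounding $\theta_J^*$ toward zero to the grid. Then $\tilde\theta\in\Omega$ and $\|\tilde\theta-\theta^*\|_1\le\rho$, which settles the case $s_0=0$.

Otherwise, let $\theta$ lie in the slice through $\tilde\theta$, and put $\tilde\Delta=\theta-\tilde\theta$. Inequality (6) uses only RSC and stationarity, and it gives
$$\langle g,\tilde\Delta\rangle\ge\gamma\|\tilde\Delta\|_2^2-2\tau\|\tilde\Delta\|_1^2-(G+8\tau R)\rho .$$
Apply Lemma 1 on $J^c$, followed by Proposition 1. The average iterate $\bar\theta$ satisfies
$$\frac{\gamma-8s_0\tau}{4s_0}\|\bar\theta-\tilde\theta\|_1^2\le c_2RG\sqrt{\frac{\log d+1}{n}}+(G+8\tau R)\rho .$$
We can thus choose $\rho\le\epsilon/(2G)$ independent of $d$, and $n=O(\log d)$, so that $\|\bar\theta-\tilde\theta\|_1\le\epsilon/(4G)$. Truncation at most doubles this distance. The resulting candidate is within $\epsilon/G$ of $\theta^*$ in $\ell_1$-norm, and so it satisfies (4). ∎

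### 4.7 Proof of Theorem 4

Part (a) follows from Proposition 2 and Lemma 3.

*Part (b).* We modify the center-of-gravity method. Maintain a convex body $P$ containing $\theta^*$, starting from $P=\Omega$. If the $s$-sparse points of $P$ have $\ell_1$-diameter at most $\epsilon/G$, return any one of them.

Otherwise, choose $s$-sparse $\theta_1,\theta_2\in P$ at distance greater than $\epsilon/G$. With $\bar x$ the centroid of $P$, query
$$x_j=\frac{d\,\bar x+\theta_j}{d+1},\qquad j=1,2 .$$
Their difference is $2s$-sparse. By RSC at their midpoint, the point with the larger loss, say $x_1$, satisfies
$$\mathcal L(x_1)\ge\mathcal L(\theta^*)+\delta,\qquad\delta:=\frac{\gamma-4s\tau}{4s}\Big(\frac{\epsilon}{2G(d+1)}\Big)^2>0 .$$
Let $g\ne0$ be the subgradient returned at $x_1$, and intersect $P$ with $\{\theta:\langle g,\theta-x_1\rangle\le0\}$. By convexity, this keeps every point with loss at most $\mathcal L(\theta^*)+\delta$. In particular, $P$ always contains $\theta^*+\frac{\delta}{2GR}(\Omega-\theta^*)$.

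The point $x_1$ is the centroid of the subset $(dP+\theta_1)/(d+1)$ of $P$, whose volume is at least $\operatorname{vol}(P)/e$. By Grünbaum's theorem [7], each side of a hyperplane through the centroid of a convex body contains at least a $1/e$ fraction of its volume. Each cut therefore removes at least an $e^{-2}$ fraction of $P$. The method stops after at most $e^2d\log(2GR/\delta)=O(d\log d)$ cuts.

*Part (c).* We use the following consequence of [17, Lemma 1]; see also [3, Lemma 4]. There is a universal $c_4$ such that, for every $n\ge c_4\log d$, some $X\in\{-1,1\}^{n\times d}$ satisfies
$$\frac{\|Xx\|_2^2}{n}\ge\frac12\|x\|_2^2-c_4\frac{\log d}{n}\|x\|_1^2\qquad\text{for all }x .$$
Take $n=\lceil8c_4(s_*+1)\log d\rceil$, so that $\gamma\|Xx\|_2^2/n\ge\Gamma(x)$.

The vectors $X1_S$ take at most $(s+1)^n$ values. Hence a collection $\mathcal S$ of at least $\binom ds(s+1)^{-n}$ sets shares one value $y$. For $S\in\mathcal S$, put
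$$f_S(x)=\frac\gamma n\|Xx-y\|_2^2+\gamma|\langle\mathbf 1,x\rangle-s|+\gamma\max_{|A|=s,\ A\ne S}(\langle1_A,x\rangle-s+1)_+ .$$
These functions are convex, $\Gamma$-convex and nonnegative. They agree at the origin, satisfy $f_S(1_S)=0$, and admit $B=10\gamma s$.

Let $A(x)$ maximize $\langle1_A,x\rangle$ over all $s$-element sets. For $S\ne A(x)$, the maximum in $f_S$ is attained at $A(x)$, which gives a common value and subgradient. If $x$ is also $s$-sparse, then $\langle1_{A(x)},x\rangle\ge\langle\mathbf 1,x\rangle$, so the last two terms sum to at least $\gamma$. The family is thus hidden with $\pi=1/|\mathcal S|$, and Lemma 3 gives the claim. ∎

## 5 Discussion

We have shown that the tolerance in restricted strong convexity sets a sharp limit on black-box sparse optimization. An $\ell_1$ method with the weight (1) works for every $s<\gamma/(8\tau)$. Beyond that point, every method needs a number of queries polynomial in the dimension.

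Several cases remain open. When $s_*$ is an integer, the bounds in Theorem 3(a) differ by a factor of $d\log d$, and we have not determined the complexity at $s=s_*$. We also do not know the exact exponent of $N_{\rm glob}$ in general, or that of $N_{\rm cvx}$ for $s\ge2s_*$. Finally, our hard losses are nonsmooth, and it would be interesting to know whether smoothness moves the threshold for convex losses.

## Appendix A. Proofs for the upper bounds

### A.1 Proof of Lemma 1

Let $S$ and $H$ index the $s$ largest entries, in absolute value, of $\theta^*$ and $\theta$ respectively. Put
$$a=\|\Delta_S\|_1,\qquad b=\|\Delta_{S^c}\|_1,\qquad b'=\|\Delta_{H\setminus S}\|_1,\qquad t=\operatorname{tail}_s(\theta).$$
The Cauchy–Schwarz inequality gives $s\|\Delta\|_2^2\ge a^2+b'^2$. The triangle inequality gives
$$\langle\operatorname{sign}(\theta),\Delta\rangle\ge\|\theta\|_1-\|\theta^*\|_1\ge b-a-2\xi .$$
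Moreover,
$$t\le\|\theta_{S^c}\|_1\le b+\xi,\qquad b=b'+\|\Delta_{(S\cup H)^c}\|_1\le b'+t+\xi ,$$
so that $|t-b|\le b'+\xi$. The left-hand side of the lemma is therefore at least
$$a^2+b'^2+b(b-a)-(b'+\xi)|a-b|-2\xi(b+\xi).$$
The terms without $\xi$ sum to
$$\tfrac14(a+b)^2+\tfrac12(a-b)^2+\big(b'-\tfrac12|a-b|\big)^2\ge\tfrac14\|\Delta\|_1^2 .$$
The remaining terms sum to at least $-3\xi\|\Delta\|_1-2\xi^2$. ∎

### A.2 Proof of Proposition 1

The exponent conjugate to $p$ is $q=2\log d$, so $\|\cdot\|_q\le\sqrt e\|\cdot\|_\infty$ and $\|\cdot\|_p\le\|\cdot\|_1\le\sqrt e\|\cdot\|_p$. It follows that $u$ is feasible and that $\|\theta^t-u\|_1\le3R_i$.

The function $\|\cdot-y_i\|_p^2/(2(p-1))$ is 1-strongly convex in $\ell_p$, and its value at $u$ is at most $R_i^2\log d$. The dual averaging bound [21, Theorem 1], which holds for arbitrary sequences of vectors, gives
$$\sum_t\langle h^t+z^t,\theta^t-u\rangle\le\frac{R_i^2\log d}{\alpha_i}+\frac{\alpha_i}{2}\sum_t\|h^t+z^t\|_q^2 .$$
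By Assumption 3 and Markov's inequality, $\sum_t\|z^t\|_\infty^2\le\sigma^2(T_i+\omega')\le2\sigma^2T_i$ with probability at least $1-e^{-\omega'}$. On this event, the right-hand side is at most $(1+4e)R_iM\sqrt{T_i\log d}$.

For martingale differences $X_t$ with $\mathbb E[\exp(X_t^2/b^2)\mid\text{past}]\le e$, we have
$$\mathbb P\Big(\sum_{t\le n}X_t>b\sqrt{3n\omega'}\Big)\le e^{-\omega'}$$
by [14, Lemma 2]. Apply this with $X_t=-\langle z^t,\theta^t-u\rangle$ and $b=3R_i\sigma$, and add the two bounds. ∎

## Appendix B. Proofs for hidden families

### B.1 Proof of Lemma 2

Write $w=(1_A-\frac12\mathbf 1)+(\frac12-b)\mathbf 1$. Then $|\langle w,x\rangle|\le\frac12(\|x\|_1+|\langle\mathbf 1,x\rangle|)$. By the Cauchy–Schwarz inequality,
$$\frac{\langle w,x\rangle^2}{s_*+\nu}\le\frac{\|x\|_1^2}{4s_*}+\frac{\langle\mathbf 1,x\rangle^2}{4\nu}.$$
The claim follows because $\gamma/(8s_*)=\tau$. ∎

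### B.2 Proof of Lemma 3

Let $f_0$ be the common value at the origin, and define
$$W(x)=f_0+\frac\gamma2\|x\|_2^2+4B(\|x\|_1-2s).$$
On $\mathbb B_1(3s)$ we have $|f_S(x)-f_0|\le B\|x\|_1$. Since $B\ge\gamma s$, it follows that $W<f_S$ on $\mathbb B_1(s)$, and that $W>f_S$ on the sphere $\|x\|_1=3s$.

Let $\tilde f_S=\max\{f_S,W\}$ on $\mathbb B_1(3s)$ and $\tilde f_S=W$ elsewhere, and put $\mathcal L_S=a^2\tilde f_S(\cdot/a)$. Near each point, $\tilde f_S$ equals either $\max\{f_S,W\}$ or $W$. It is therefore $\Gamma$-convex, and it is convex if $f_S$ is. The subgradients of $\mathcal L_S$ on $\Omega$ are bounded by $\gamma R+4aB\le3\gamma R$, and $\|a1_S\|_1\le R/2$.

Inside $\mathbb B_1(3s)$ we have $\tilde f_S\ge f_S$, with equality near $1_S$. Outside it,
$$\tilde f_S(x)\ge f_0+4Bs\ge f_S(1_S)+3Bs. \tag{8}$$
This proves (a).

For (b), let the oracle use a fixed subgradient of $W$ wherever $\tilde f_S=W$. Elsewhere let it use a subgradient of $f_S$, choosing the common one when $S\notin\mathcal S(x)$. In each case the subgradient is multiplied by $a$.

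For (c), we may assume $\pi<1$. Fix the algorithm's random seed and run it with the common answers. Let $ax^1,\dots,ax^T$ be its queries and $ax^{T+1}$ its output. If $S\notin\bigcup_t\mathcal S(x^t)$, the true run is the same, and its output violates (4), either by the second property in Definition 1 or by (8). For a uniformly random $S$, the success probability is thus at most $(T+1)\pi$. ∎

### B.3 Proof of Proposition 2

Let $u=(s/d)\mathbf 1$ and $v=1_S-u$. For $|A|=m$, put $w_A=1_A/m-\mathbf 1/d$, and define
$$\Phi(x)=\max_{|A|=m}\langle w_A,x\rangle .$$
Thus $\Phi(x)\ge0$ is the mean of the $m$ largest entries of $x$ minus the mean of all entries. Let $A(x)$ be a maximizing set, with ties broken by a fixed rule.

With $\beta=4\gamma s$ and $b_l=(2^l-1)/d$, define
$$F_S(x,t)=\frac\gamma2\|x-u-tv\|_2^2+\frac\gamma{2\nu}(\langle\mathbf 1,x\rangle-s)^2+\frac{\beta(1-t)}{2d}+\beta\sum_{l=0}^{m-1}\big(\Phi(x-tv)-(1-t)b_l\big)_+ ,$$
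$$f_S(x)=\min_{t\in[0,1]}F_S(x,t).$$
The variable $t$ moves along the flat direction of Example 2. The last sum is designed to make $t=0$ optimal unless one of the $m$ largest entries of $x$ lies in $S$.

*Convexity and RSC.* The function $F_S$ is jointly convex, so $f_S$ is convex. The quadratic part of $F_S(x,t)-Q_v(x)$ is
$$\frac\gamma2\Big\{t^2\|v\|_2^2-2t\langle v,x\rangle+\frac{\langle v,x\rangle^2}{s_*+\nu}\Big\}.$$
It is positive semidefinite because $\|v\|_2^2=s-s^2/d\ge s_*+\nu$. Hence $F_S-Q_v$ is jointly convex and $f_S-Q_v$ is convex. By Lemma 2, $f_S$ is $\Gamma$-convex.

*The minimizer.* For $t\in[0,1]$, every term of $F_S$ is nonnegative. All of them vanish exactly when $t=1$ and $x=1_S$.

*Subgradient bound.* A subgradient of $f_S$ at $x$ is a subgradient of $F_S(\cdot,t)$ for any minimizing $t$. We have $\|u+tv\|_\infty\le1$ and $\|w_A\|_\infty\le1/m$. On $\mathbb B_1(3s)$, subgradients are therefore bounded by $4\gamma s+4\gamma s/\nu+\beta=B$. By permutation symmetry, $f_S(0)$ does not depend on $S$.

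*Hiding.* Fix $x\in\mathbb B_1(3s)$ and write $A=A(x)$. At most a fraction $ms/d$ of the sets $S$ meet $A$. Suppose that $S\cap A=\emptyset$, and let $\bar x$ be the mean of the entries of $x$. Then
$$\langle w_A,v\rangle=-\frac sd,\qquad\langle x-u,v\rangle=\sum_{j\in S}(x_j-\bar x)\le s\,\Phi(x).$$
Let $I=\{l\le m-1:b_l\le\Phi(x)\}$, which contains 0. A subgradient of $F_S$ at $(x,0)$ is $(g,\chi)$, where
$$g=\gamma(x-u)+\frac\gamma\nu(\langle\mathbf 1,x\rangle-s)\mathbf 1+\beta|I|\,w_A,$$
$$\chi=-\gamma\langle x-u,v\rangle-\frac{\beta}{2d}+\beta\sum_{l\in I}\Big(b_l+\frac sd\Big).$$

Let $l$ be the largest element of $I$. Then $\Phi(x)\le2^{l+1}/d$. For $l<m-1$ this holds by maximality, and for $l=m-1$ it holds because $\Phi(x)\le3s\le2^m/d$. Keeping only this term of the sum gives
$$\chi\ge-\frac{2\gamma s\,2^l}{d}-\frac{\beta}{2d}+\frac{\beta2^l}{d}=\frac{\beta(2^l-1)}{2d}\ge0 .$$
Therefore $F_S(x',t)\ge F_S(x,0)+\langle g,x'-x\rangle$ for all $x'$ and all $t\in[0,1]$. It follows that $f_S(x)=F_S(x,0)$ and $g\in\partial f_S(x)$. Neither depends on $S$.

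*Sparse points.* Suppose in addition that $x$ is $s$-sparse, and let $b=\langle\mathbf 1,x\rangle$. Then $\|x-u\|_2^2\ge\|x\|_2^2-b^2/d\ge b^2/(2s)$. Since $\nu\le s/2$,
$$f_S(x)=F_S(x,0)\ge\frac{\gamma}{4s}\big\{b^2+(b-s)^2\big\}\ge\frac{\gamma s}{8}.$$
As $f_S(1_S)=0$, this is the second property in Definition 1. ∎
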